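# Exact and Optimal Information Freshness in a Multiple Access Channel with Heterogeneous Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted, memoryless multiple access channel shared by a grid-connected data node and an energy harvesting (EH) sensor. Data and energy arrivals are Bernoulli, both buffers are infinite, and interference lowers the success probabilities but leaves them positive. Chen, Pappas, Björnson and Larsson stated that, under probabilistic random access (PRA) with a stable data queue, the average age of information (AoI) of the sensor equals its average peak AoI. We show that this holds only when one explicit expression in the parameters vanishes, and we derive the exact mean and generating function of the AoI in closed form. The true mean is at least 3/4 of the earlier expression and can exceed it by an arbitrarily large factor. We then determine the infimum of the average AoI over all causal policies that use acknowledgments and keep the queue stable. It is approached by policies with two age thresholds, and it has a closed form when energy is scarce or multi-packet reception is weak. Finally, for every such channel, the worst-case ratio between the best PRA policy and this infimum is exactly twice the ratio of the sensor's success probabilities without and with interference.

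**Index Terms:** Age of information, energy harvesting, multiple access channel, random access, scheduling.

## I. Introduction

The Age of Information (AoI) measures how old the newest status update at a receiver is [3]. Its average depends on the regularity of the deliveries as well as on their rate. This matters when an energy harvesting (EH) sensor shares a channel with a node that carries bursty data. The data node interferes only while its queue is non-empty, and the sensor's own transmissions slow down the emptying of that queue. Successive updates therefore do not succeed independently.

Chen, Pappas, Björnson and Larsson [1], [2] introduced a two-node model of this situation with multi-packet reception (MPR). They asked for the smallest average AoI that is compatible with a stable data queue. Their main theorem states that, under Probabilistic Random Access (PRA), the average AoI is the reciprocal of the sensor's throughput. Its proof treats the outcomes of successive attempts as independent. In this paper, we remove that approximation, and we then solve their optimization problem over all causal policies.

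### A. Related Works

Average AoI and average peak AoI (PAoI) coincide when deliveries are independent from slot to slot, as for the stationary policies in [4]. This also covers [5], where the sensor's success probability is computed with the interferer always active. In [1], [2], and in the later model with deadlines in [6], the interferer has a queue, and the success probability is averaged over the queue state before the AoI is computed. We know of no exact AoI formula for the model of [1].

For scheduling, [1] proposes a Drift-Plus-Penalty (DPP) policy and proves that it stabilizes the queue, but gives no lower bound on the AoI of general policies. The closest exact result is in [7], where a randomized threshold is shown to be optimal for one link under an average transmission constraint. Age thresholds also arise with two radio interfaces [8] and with a collision constraint [9]. A constrained Markov decision formulation with a timely-throughput user is studied in [10]. The replacement of an infinite battery by a rate constraint appears in [11], [12].

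Our proofs use these ideas together with the discrete-time Burke theorem [13], occupation measures [14], and multi-slot Lyapunov drift [15].

### B. Contributions

All results concern the model of [1], which is specified in Section II.

1. We derive the exact average AoI and the limiting AoI distribution under PRA (Theorem 1). This replaces [1, Theorem 1], whose expression is the average PAoI. We determine when the two agree and the sign of their difference.
2. We find the best access probability for the data node, which reduces the PRA optimization to one variable (Theorem 2). It is not always best for this node to transmit with probability one.
3. We characterize the optimum over all causal policies as a minimum over two thresholds (Theorem 3).
4. We find the exact worst-case loss of PRA against this optimum. We also show that DPP, with any weight of at least one, loses a factor of at least two as the energy arrival rate tends to zero (Theorem 4).

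## II. System Model

Time is slotted, and two nodes transmit to one destination. Node $S_1$ stores data packets in a queue of length $Q(t)$. Node $S_2$ holds $B(t)$ energy units and spends one on each transmission of a freshly generated update. Both buffers are infinite. The arrivals $\alpha_1(t)$ and $\alpha_2(t)$ are independent Bernoulli processes with rates $\lambda$ and $\delta$.

Let $u_i(t)$ and $D_i(t)$ indicate a transmission and a delivery by $S_i$. Starting from $Q(0)=B(0)=0$,

$$
Q(t+1)=Q(t)-D_1(t)+\alpha_1(t),\qquad B(t+1)=B(t)-u_2(t)+\alpha_2(t).
$$

A node with an empty buffer cannot transmit. Deliveries are acknowledged at the end of the slot.

### A. PHY Model and Success Probabilities

Given the set of transmitters, the outcome of a slot is independent of the past and of the arrivals. We abbreviate the success probabilities of [1] as

$$
a=p_{1/1},\qquad b=p_{1/1,2},\qquad c=p_{2/2},\qquad d=p_{2/1,2}.
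$$

Thus $S_1$ succeeds with probability $a$ alone and $b$ under interference, and the corresponding values for $S_2$ are $c$ and $d$. Throughout,

$$
0<b<a\le 1,\qquad 0<d<c\le1,\qquad 0<\lambda<a,\qquad 0<\delta\le1 .
$$

The Rayleigh fading channel of [1] satisfies these conditions on $a,b,c,d$.

We need one further parameter, the probability $w$ that both packets are decoded when both nodes transmit. In the Rayleigh model, $w=0$ if the product of the two decoding thresholds is at least one. As in [1], [16], the MPR capability is called weak if $b/a+d/c\le1$, and strong otherwise.

### B. Age of Information

The AoI starts at $A(0)=1$ and evolves as $A(t+1)=A(t)+1-D_2(t)A(t)$. The average AoI and PAoI are

$$
\overline A=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E[A(\tau)],\qquad
\overline A_p=\limsup_{t\to\infty}\frac{\mathbb E\sum_{\tau<t}D_2(\tau)A(\tau)}{\mathbb E\sum_{\tau<t}D_2(\tau)} .
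$$

Summing the recursion gives

$$
\sum_{\tau<t}D_2(\tau)A(\tau)=t+1-A(t). \tag{1}
$$

### C. Problem Formulation

A causal policy chooses $(u_1(t),u_2(t))$ from the entire past, possibly at random. Let $\overline Q=\limsup_{t}\frac1t\sum_{\tau<t}\mathbb E[Q(\tau)]$. The problem posed in [1] is to find

$$
A^*=\inf\{\overline A:\ \text{the policy is causal and }\overline Q<\infty\}.
$$

## III. Probabilistic Random Access Policy

Under PRA, each node $S_i$ with a non-empty buffer transmits independently with probability $q_i\in(0,1]$.

### A. Steady State of the Two Nodes

Put $r=\min\{\delta,q_2\}$. We call the *reference system* the one in which $S_2$ ignores its battery and transmits in each slot independently with probability $r$. In that system, an update is delivered with probability

$$
s_0=rc\ \text{ if }Q=0,\qquad s_1=r\bigl(c-q_1(c-d)\bigr)\ \text{ if }Q>0 .
$$

When $Q>0$, the probabilities of a data delivery, of two deliveries, and of a data delivery alone are

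$$
\mu=q_1\bigl(a-r(a-b)\bigr),\qquad j=q_1rw,\qquad m=\mu-j .
$$

We assume the stability condition $\lambda<\mu$ of [1, Lemma 1] and put $\rho=\lambda/\mu$. The reference queue is a birth–death chain. Its stationary generating function is

$$
\Pi(z)=\frac{(1-\rho)L(z)}{L(z)-\rho z},\qquad L(z)=1-\lambda+\lambda z .
$$

The stationary throughput of $S_2$ is therefore

$$
\bar s=(1-\rho)s_0+\rho s_1=r\left(c-\frac{(c-d)\lambda}{a-r(a-b)}\right). \tag{2}
$$

**Lemma 1.** *Under PRA with $\lambda<\mu$, we have $\mathbb P[D_2(t)=1]\to\bar s$. Moreover, $A(t)$ converges in distribution, with convergence of the means, to the stationary AoI $A_\infty$ of the reference system.*

*Proof:* See Appendix A.

### B. Average AoI of Node $S_2$

Theorem 1 of [1] states that $\overline A=1/\bar s$. To give the exact value, define

$$
\beta=\lambda+m+(1-\lambda)s_1,\qquad \zeta=\frac{\beta+\sqrt{\beta^2-4\lambda m}}{2},
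$$

$$
\kappa=(1-\mu)s_0+j-s_1=q_1rK(r),\qquad K(r)=c\bigl(1-a+r(a-b)\bigr)-(d-w).
$$

**Theorem 1.** *Under PRA with $\lambda<\mu$, the average PAoI is $\overline A_p=1/\bar s$, and the average AoI is*

$$
\overline A=\frac{1+\Gamma}{\bar s},\qquad
\Gamma=\frac{\kappa\,(s_0-s_1)\,\rho(1-\rho)\,\zeta}{(\zeta-\rho m)\bigl(s_0\zeta-\lambda(s_0-s_1)\bigr)} . \tag{3}
$$

*For $0<v\le1$, the limiting distribution satisfies*

$$
\sum_{n\ge0}\mathbb P[A_\infty>n]\,v^n=\frac1{1-v(1-s_1)}\left(1-\frac{v(s_0-s_1)\Pi(z)}{1-v(1-s_0)L(z)}\right), \tag{4}
$$

*where $z$ is the unique root in $[0,1)$ of $z=vL(z)\bigl(m+(1-s_1-m)z\bigr)$.*

*Proof:* See Appendix B.

**Corollary 1.** *Under PRA with $\lambda<\mu$:*

1. *The difference $\overline A-\overline A_p$ has the sign of $K(r)$. In particular, $\overline A=1/\bar s$ if and only if $K(r)=0$.*
2. *We have $\overline A\ge\bigl(1-s_0(1-s_0)\bigr)\overline A_p\ge\frac34\overline A_p$.*
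3. *The ratio $\overline A/\overline A_p$ is unbounded over the admissible parameters.*

*Proof:* See Appendix C.

**Remark 1.** The following example can be checked without Theorem 1. Let $a=c=\delta=q_1=q_2=1$, $b=d=w=1/2$ and $\lambda=1/4$. The queue is empty with probability $1/2$, and then the update succeeds at once. Otherwise, no data packet leaves before an update is delivered, so the wait for an update is geometric with mean 2. The stationary AoI has the same law as this forward wait. Hence $\overline A=3/2$, as (3) gives, whereas $1/\bar s=4/3$.

The error can also have the other sign. Changing the example to $w=0$ and $q_2=\lambda=1/2$ gives $\overline A=26/9$ and $1/\bar s=3$.

**Remark 2.** Two effects compete in $K(r)$. Long busy periods cluster the failures of $S_2$. On the other hand, an update that is decoded at the expense of a data packet makes interference in the next slot more likely, which spreads the deliveries out. For the weak MPR channel simulated in [1], where $w=0$, the two effects cancel at $r\approx0.646$.

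### C. Optimization Problem

Let $A_{\rm PRA}$ be the infimum of $\overline A$ over all $q_1,q_2$ with $\lambda<\mu$. Define

$$
\bar r=\min\left\{\delta,\frac{a-\lambda}{a-b}\right\},\qquad
r^\circ=\frac{a-\sqrt{a\lambda(1-d/c)}}{a-b},\qquad
q_0=\frac{\lambda}{a-r(a-b)} .
$$

By (2), $\bar s=\bar s(r)$ does not depend on $q_1$. We write $\Gamma=\Gamma(q_1,r)$.

**Theorem 2.** *Fix $r$ with $q_0<1$. On the stable range $q_0<q_1\le1$, the average AoI is strictly increasing in $q_1$ if $K(r)>0$, constant if $K(r)=0$, and strictly decreasing if $K(r)<0$. It tends to $1/\bar s(r)$ as $q_1\downarrow q_0$. Consequently,*

$$
A_{\rm PRA}=\inf_{0<r<\bar r}\frac{1+\min\{0,\Gamma(1,r)\}}{\bar s(r)} . \tag{5}
$$

*If $c(1-a)\ge d-w$, this equals $1/\bar s(\min\{\bar r,r^\circ\})$.*

*Proof:* See Appendix D.

**Remark 3.** The rule in [1, Lemma 2 and Remark 2] takes $q_1=1$ and the largest stable $q_2$. If $K(r)>0$, then $q_1=1$ is the worst stable choice for the AoI. If $r^\circ<\bar r$, the largest stable $q_2$ does not minimize the PAoI either.

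### D. Discussion on Further Extension

The exact formulas do not depend on there being only one sensor.

**Corollary 2.** *Let $S_1$ share a memoryless MPR channel with finitely many independent EH sensors that use PRA. Assume that every transmitting sensor has a positive success probability in every configuration, and that additional transmitters never raise the success probability of $S_1$. For a given sensor, define $s_0,s_1,\mu,j$ in the reference system where each sensor transmits at the smaller of its harvesting and access probabilities. If $\lambda<\mu$, then Theorem 1 holds for this sensor, with $\bar s=(1-\rho)s_0+\rho s_1$ and $\kappa=(1-\mu)s_0+j-s_1$.*

*Proof:* Apply the battery coupling of Appendix A to each sensor. The second assumption gives the queue comparison there, and the first gives the uniform tail bound. Appendix B uses the channel only through $s_0,s_1,\mu,j$ and the fact that $\min\{s_0,s_1\}>0$. ∎

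## IV. Double-Threshold Policy

We now consider all causal policies. A slot is in mode 0 if $S_2$ is silent, in mode 1 if both nodes transmit, and in mode 2 if only $S_2$ transmits. In mode $k$, an update is delivered with probability $p_k$, and the service probability available to $S_1$ is $a-\ell_k$, where

$$
(p_0,p_1,p_2)=(0,d,c),\qquad(\ell_0,\ell_1,\ell_2)=(0,a-b,a).
$$

### A. Description of the Policy

Fix real numbers $1\le\theta_1\le\theta_2<\infty$. The scheduler keeps a counter $\hat A(t)$, starting at 1, and draws $U(t)$ uniformly from $[0,1)$. It schedules

- only $S_1$ (mode 0) if $\hat A(t)+U(t)<\theta_1$;
- both nodes (mode 1) if $\theta_1\le\hat A(t)+U(t)<\theta_2$;
- only $S_2$ (mode 2) otherwise.

A scheduled node transmits if its buffer is non-empty. The counter is reset to 1 when an update is delivered and otherwise increases by one, with two exceptions:

- If $S_2$ is scheduled in mode $k$ with an empty battery, the counter is reset with probability $p_k$.
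- If an update is delivered in scheduled mode 1 while the data queue is empty, the counter is reset only with probability $d/c$.

With these rules, the reset probability in scheduled mode $k$ is always $p_k$.

Put $\phi_i(\theta)=\min\{1,\max\{0,i+1-\theta\}\}$ and

$$
R_i=\prod_{l=1}^{i-1}\bigl(1-d\,\phi_l(\theta_1)-(c-d)\phi_l(\theta_2)\bigr).
$$

In steady state, the mean of the counter, the scheduled energy rate, and the service rate taken from $S_1$ are

$$
\mathcal F=\frac{\sum_i iR_i}{\sum_iR_i},\qquad
\mathcal E=\frac{\sum_iR_i\,\phi_i(\theta_1)}{\sum_iR_i},\qquad
\mathcal L=\frac{\sum_iR_i\bigl((a-b)\phi_i(\theta_1)+b\,\phi_i(\theta_2)\bigr)}{\sum_iR_i}.
$$

The sums run over $i\ge1$, and $R_i$ is piecewise geometric with at most three pieces.

### B. Average AoI Optimization

**Theorem 3.** *The optimum over all causal policies is*

$$
A^*=\min\{\mathcal F:\ 1\le\theta_1\le\theta_2<\infty,\ \ \mathcal E\le\delta,\ \ \mathcal L\le a-\lambda\}. \tag{6}
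$$

*For every $\epsilon>0$, some double-threshold policy has $\overline Q<\infty$ and $\overline A\le A^*+\epsilon$.*

*If $\delta\le1-\lambda/a$, or if the MPR capability is weak, then concurrent transmissions are unnecessary. In that case, let $e=\min\{\delta,1-\lambda/a\}$. The minimum in (6) is attained at $\theta_1=\theta_2=1+(1-e)/(ce)$. With $f$ denoting the fractional part of this threshold,*

$$
A^*=\frac1{2ce}+\frac12+\frac{e(1-c)}{2c}+\frac{ce}{2}f(1-f). \tag{7}
$$

*Proof:* See Appendix E.

**Remark 4.** The right side of (7) is the single-link optimum of [7] at transmission rate $e$. Theorem 3 gives conditions under which the two-node problem reduces to it, and it handles the remaining cases through the second threshold. The simulations in [1] found that DPP avoids concurrent transmissions under weak MPR. Theorem 3 shows that nothing is lost by doing so.

## V. Performance Comparison

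The DPP policy of [1, Algorithm 1] has a weight $V>0$. In each slot it maximizes $P_1Q(t)+VP_2A(t)$ over the available decisions, where $P_i$ is the resulting delivery probability of $S_i$. Denote its average AoI by $A_{\rm DPP}(V)$.

**Theorem 4.** *Fix the channel parameters $a,b,c,d,w$.*

1. *For all $\lambda$ and $\delta$, we have $A_{\rm PRA}<(2c/d)A^*$. The constant is best possible:*
$$
\sup_{\lambda,\delta}\frac{A_{\rm PRA}}{A^*}=\frac{2p_{2/2}}{p_{2/1,2}} .
$$
2. *For fixed $\delta$,*
$$
\lim_{\lambda\uparrow a}\frac{A_{\rm PRA}}{A^*}=2\max\left\{1,\frac{c(a-b)}{ad}\right\}.
$$
3. *For fixed $\lambda$,*
$$
\liminf_{\delta\downarrow0}\ \inf_{V\ge1}\frac{A_{\rm DPP}(V)}{A^*}\ge2 .
$$

*Proof:* See Appendix F.

For the strong and weak MPR channels simulated in [1], the worst-case ratios in part 1 are about 4.51 and 5.88. The heavy-traffic ratios in part 2 are 2 and about 2.60.

## VI. Conclusions

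We obtained the exact AoI of an EH sensor that shares a random access channel with a stable data queue. The average AoI differs from the average PAoI unless $K(r)=0$, and the sign of $K(r)$ decides how the data node should transmit. Two age thresholds suffice to approach the optimum over all causal policies, and the worst-case loss of PRA is exactly $2p_{2/2}/p_{2/1,2}$. Our optimization requires only stability of the queue. The best AoI under a prescribed bound on its mean length is not determined here.

## Appendix

### A. Proof of Lemma 1

Let $\xi(t)$ be the Bernoulli($q_2$) access variable of $S_2$, so that $u_2(t)=\xi(t)\mathbf 1\{B(t)>0\}$. We first construct an i.i.d. Bernoulli($r$) process $\tilde u$ such that

$$
u_2(t)\le\tilde u(t),\qquad \mathbb P[u_2(t)\ne\tilde u(t)]\to0 .
$$

Suppose that $\delta<q_2$. Let $\tilde B$ be a stationary battery driven by the same $\xi$ and $\alpha_2$, and put $\tilde u=\xi\mathbf 1\{\tilde B>0\}$. The discrete-time Burke theorem [13] states that a stationary queue with Bernoulli($\delta$) arrivals and geometric service of larger rate has i.i.d. Bernoulli($\delta$) departures. This gives the law of $\tilde u$. Also $B\le\tilde B$, and the two batteries agree from the first time that $\tilde B=0$.

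If $\delta\ge q_2$, take $\tilde u=\xi$. For $\delta<1$ the battery is null recurrent or transient, and for $\delta=1$ it is never empty after slot 0. In both cases $\mathbb P[B(t)=0]\to0$.

Now run a stationary reference queue $\tilde Q$ with attempts $\tilde u$, using the same data arrivals and access variables of $S_1$. Couple the channels so that equal sets of transmitters give equal outcomes, and so that removing $S_2$ never turns a success of $S_1$ into a failure. This is possible because $b<a$. Then $Q\le\tilde Q$.

Fix $n<N$. Suppose that $u_2=\tilde u$ on $[t-N,t]$ and that $\tilde Q$ vanishes somewhere in $[t-N,t-n]$. Then the two systems have the same deliveries in $[t-n,t]$. The probability of this event tends to one as $t\to\infty$ and then $N\to\infty$. This proves both $\mathbb P[D_2(t)=1]\to\bar s$ and $\mathbb P[A(t)>n]\to\mathbb P[A_\infty>n]$.

Finally, given the past, any two consecutive slots contain an update delivery with probability at least $\delta q_2d$. Hence $\mathbb P[A(t)>n]\le(1-\delta q_2d)^{\lfloor n/2\rfloor}$ for all $t$, and the means converge. ∎

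### B. Proof of Theorem 1

Equation (1) and Lemma 1 give $\overline A_p=1/\bar s$. For the other claims, Lemma 1 lets us work in the reference system.

*1) The generating function.* Define

$$
\psi(k)=\sum_{n\ge0}v^n\,\mathbb P[\text{no update is delivered in slots }0,\dots,n-1\mid Q(0)=k].
$$

By stationarity, the left side of (4) is the mean of $\psi(Q)$ under the stationary law.

Put $m'=1-s_1-m$, the probability of no delivery at all when $Q>0$, and $\tilde\psi(k)=(1-\lambda)\psi(k)+\lambda\psi(k+1)$. Conditioning on the first slot gives

$$
\psi(0)=1+v(1-s_0)\tilde\psi(0),\qquad
\psi(k)=1+v\bigl(m\tilde\psi(k-1)+m'\tilde\psi(k)\bigr)\quad(k\ge1).
$$

The function $\psi$ is bounded by $1/\min\{s_0,s_1\}$. The system is a contraction in the supremum norm, so $\psi$ is its only bounded solution.

The function $vL(z)(m+m'z)-z$ is convex, nonnegative at 0, and negative at 1. It therefore has exactly one root $z\in[0,1)$. With $0^0=1$, the function

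$$
\psi(k)=H-Cz^k,\qquad H=\frac1{1-v(1-s_1)},
$$

satisfies the equations for $k\ge1$. It satisfies the equation for $k=0$ when

$$
C=\frac{v(s_0-s_1)H}{1-v(1-s_0)L(z)} .
$$

Its stationary mean is $H-C\,\Pi(z)$, which is (4).

*2) The mean.* Set $v=1$ and $x=z/L(z)\in[0,1)$. Then

$$
L(z)=\frac{1-\lambda}{1-\lambda x},\qquad \Pi(z)=\frac{1-\rho}{1-\rho x},
$$

and the equation $x=m+m'z$ becomes $\lambda x^2-\beta x+m=0$. This quadratic equals $-(1-\lambda)s_1<0$ at $x=1$. Hence $x$ is its smaller root, so $x=m/\zeta$ and $\zeta+\lambda x=\beta$. It follows that

$$
(1-x)(\zeta-\lambda)=(1-\lambda)s_1,\qquad (1-x)(m-\lambda x)=(1-\lambda)s_1x . \tag{8}
$$

In particular, $\zeta>\lambda$.

Put $W=\lambda(1-x)+(1-\lambda)s_0$. Equation (4) at $v=1$ reads

$$
\overline A=\frac1{s_1}\left(1-\frac{(s_0-s_1)(1-\rho)(1-\lambda x)}{(1-\rho x)W}\right).
$$

Since $\bar s-s_1=(1-\rho)(s_0-s_1)$, we obtain

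$$
\bar s\,\overline A-1=\frac{(s_0-s_1)(1-\rho)\,Y}{(1-\rho x)\,s_1W},\qquad Y=(1-\rho x)W-\bar s(1-\lambda x).
$$

Substitute $\bar s=(1-\rho)s_0+\rho s_1$ and $\lambda=\rho\mu$. Then use $\mu=m+j$ and the second identity in (8). This gives

$$
\begin{aligned}
Y&=\rho\bigl[(1-\mu)(1-x)s_0+(\mu-\lambda x)(1-x)-s_1(1-\lambda x)\bigr]\\
&=\rho(1-x)\bigl[(1-\mu)s_0+j-s_1\bigr]=\rho(1-x)\kappa .
\end{aligned}
$$

The first identity in (8) gives $s_1W=(1-x)\bigl(s_0(\zeta-\lambda)+\lambda s_1\bigr)$. Therefore

$$
\bar s\,\overline A-1=\frac{\kappa(s_0-s_1)\rho(1-\rho)}{(1-\rho x)\bigl(s_0(\zeta-\lambda)+\lambda s_1\bigr)} . \tag{9}
$$

With $x=m/\zeta$, this is (3). ∎

### C. Proof of Corollary 1

Every factor in (9) other than $\kappa$ is positive. This proves part 1.

For part 2, we may assume that $\kappa<0$. Let $s'=s_1-j$ be the probability that only the update is delivered when $Q>0$. Then $s'\le s_1<s_0$ and $\mu\le1-s'$. Hence

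$$
\frac{-\kappa}{\mu}=s_0-\frac{s_0-s'}{\mu}\le\frac{s'(1-s_0)}{1-s'}\le\frac{s_1(1-s_0)}{1-s_1}.
$$

Using $1-\rho\le1-\rho x$ and $\zeta>\lambda$ in (9), we get

$$
-\Gamma\le\frac{-\kappa}{\mu}\cdot\frac{s_0-s_1}{s_1}\le\frac{(1-s_0)(s_0-s_1)}{1-s_1}\le s_0(1-s_0).
$$

For part 3, take $q_1=1$ and $w=0$, and let $d\downarrow0$. Then $s_1\to0$ and $\zeta\to\mu$, so

$$
\Gamma\to\frac{(1-\mu)s_0\rho}{\mu-\lambda}.
$$

Here $\mu<1$, and the limit is unbounded as $\lambda\uparrow\mu$. ∎

### D. Proof of Theorem 2

Put $\Delta=r(c-d)$, $m_1=m/q_1$ and $\omega=\zeta/q_1$. The numbers $\Delta$ and $m_1$ do not depend on $q_1$. We have $\rho=q_0/q_1$ and $x=m_1/\omega$, and (9) becomes

$$
\Gamma=rK(r)\,\Delta\,q_0\cdot\frac{1-\rho}{1-\rho x}\cdot\frac1{s_0\omega-\lambda\Delta}.
$$

The first identity in (8) becomes

$$
\left(1-\frac{m_1}{\omega}\right)\left(\omega-\frac\lambda{q_1}\right)=(1-\lambda)\left(\frac{s_0}{q_1}-\Delta\right),
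$$

with both factors on the left positive. If $q_1$ increased and $\omega$ did not decrease, the left side would increase and the right side would decrease. Hence $\omega$ is strictly decreasing in $q_1$, and $x$ is nondecreasing.

The ratio $(1-\rho)/(1-\rho x)$ increases with $x$ and decreases with $\rho$. The last two factors of $\Gamma$ are therefore positive and strictly increasing in $q_1$. This proves the monotonicity claims.

As $q_1\downarrow q_0$, we have $\rho\to1$. The denominator in (9) stays bounded away from zero, because $s_1\ge rd$ and (8) keeps $x$ away from 1. Thus $\Gamma\to0$.

The available values of $r$ are those with $0<r\le\delta$ and $r<(a-\lambda)/(a-b)$. By continuity in $r$, this proves (5).

If $c(1-a)\ge d-w$, then $K(r)>0$ for all $r>0$, so it remains to maximize $\bar s$. Its derivative is

$$
c-\frac{(c-d)a\lambda}{(a-r(a-b))^2},
$$

which is decreasing in $r$ and vanishes at $r^\circ>0$. ∎

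### E. Proof of Theorem 3

Let $\mathcal Y$ be the convex set of probability distributions $y=(y_{ik})$ on ages $i\ge1$ and modes $k\in\{0,1,2\}$ that satisfy

$$
y_{i+1}=\sum_k(1-p_k)y_{ik},\qquad \sum_i iy_i<\infty,\qquad\text{where }y_i=\sum_ky_{ik}. \tag{10}
$$

Define

$$
\mathcal F(y)=\sum_iiy_i,\qquad \mathcal E(y)=\sum_i(y_{i1}+y_{i2}),\qquad \mathcal L(y)=\sum_{i,k}\ell_ky_{ik}.
$$

Let $F^*$ be the infimum of $\mathcal F$ over $\mathcal Y$ subject to $\mathcal E\le\delta$ and $\mathcal L\le a-\lambda$.

A *plan* assigns a distribution $\pi_i$ on the modes to each age $i$. Put $R_i=\prod_{l<i}\bigl(1-\sum_k\pi_l(k)p_k\bigr)$. The elements of $\mathcal Y$ are exactly the arrays $y_{ik}=R_i\pi_i(k)/\sum_lR_l$ arising from plans with $\sum_i iR_i<\infty$. For a double-threshold plan, the three functionals are those of Section IV.

*1) Every stable policy has $\overline A\ge F^*$.* Consider a causal policy with finite $\overline A$ and $\overline Q$. Let $y^{(t)}$ be the joint law of age and mode, averaged over the first $t$ slots. These laws are tight because $\overline A<\infty$, so a subsequence converges in total variation to some $y$.

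The balance equations in (10) hold for $y^{(t)}$ up to an error of $1/t$, and hence hold for $y$. Fatou's lemma gives $\mathcal F(y)\le\overline A$. Since spent energy never exceeds harvested energy, $\mathcal E(y)\le\delta$.

The queue starts empty and grows by at most one per slot, so $\sum_{\tau\le t}Q(\tau)\ge Q(t)^2/2$. Thus $\overline Q<\infty$ implies $\mathbb E[Q(t)]=O(\sqrt t)$. Moreover,

$$
\lambda t-\mathbb E[Q(t)]=\sum_{\tau<t}\mathbb E[D_1(\tau)]\le t\bigl(a-\mathcal L(y^{(t)})\bigr).
$$

Hence $\mathcal L(y)\le a-\lambda$, and $\overline A\ge F^*$.

*2) For any positive bounds on $\mathcal E$ and $\mathcal L$, a double-threshold plan minimizes $\mathcal F$.* A plan with $\theta_1=\theta_2$ large satisfies both bounds strictly. A minimizing sequence is tight, so Fatou's lemma yields a minimizer $y^*$.

We use the multiplier theorem for a convex program with finitely many inequality constraints and a strictly feasible point [17, Sec. 8.3]. It gives $\eta,\nu\ge0$ such that $y^*$ minimizes $\mathcal F+\eta\mathcal E+\nu\mathcal L$ over all of $\mathcal Y$. Let $g$ be this minimum, and put $\gamma_k=\eta\mathbf 1\{k\ne0\}+\nu\ell_k$.

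Start a plan at age $i$ and run it until the first delivery. Charge $l+\gamma_k-g$ for a slot at age $l$ in mode $k$. Let $J(i)$ be the infimum of the expected total charge over plans whose duration has a finite second moment. It is finite, since always using mode 2 is allowed and only ages below $g$ can have negative charges. It has three further properties.

- $J(1)=0$, and the plan of $y^*$ attains this value. Indeed, the expected charge of a plan from age 1 is $\bigl(\sum_lR_l\bigr)(\mathcal F+\eta\mathcal E+\nu\mathcal L-g)$.
- $J(i)=i-g+\min_k\{\gamma_k+(1-p_k)J(i+1)\}$, by conditioning on the first slot.
- $J(i+1)\ge J(i)+1$. Indeed, starting the same sequence of decisions at an age lower by one saves one unit per slot.

At every age $i$ with $R_i>0$, the remainder of the plan of $y^*$ attains $J(i)$, since otherwise it could be improved. Hence $\pi_i$ is supported on the minimizers of $\gamma_k-p_kJ(i+1)$.

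Suppose that $k$ is such a minimizer at age $i$, and $k'$ is one at age $i'>i$. Adding the two optimality inequalities gives

$$
(p_{k'}-p_k)\bigl(J(i'+1)-J(i+1)\bigr)\ge0,
$$

so $k'\ge k$. Since $J(i)\to\infty$, mode 2 is the only minimizer at large ages. Assign mode 2 also to all ages with $R_i=0$.

Each of the sequences $\pi_i(0)$ and $\pi_i(0)+\pi_i(1)$ therefore consists of ones, then at most one fractional value, then zeros. This is the double-threshold plan with

$$
\theta_1=1+\sum_i\pi_i(0),\qquad\theta_2=\theta_1+\sum_i\pi_i(1).
$$

In particular, $F^*$ is the right side of (6). The same argument with mode 1 removed gives a minimizer with $\theta_1=\theta_2$.

*3) The value $F^*$ can be approached.* Mix $y^*$ with a small multiple of a strictly feasible element of $\mathcal Y$. Apply step 2 with the values of $\mathcal E$ and $\mathcal L$ of this mixture as bounds. We obtain thresholds with

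$$
\mathcal F\le F^*+\epsilon,\qquad\mathcal E<\delta,\qquad\mathcal L<a-\lambda .
$$

Run the policy of Section IV with these thresholds. The counter is a Markov chain with respect to the full history. It has uniformly geometric tails and stationary mean $\mathcal F$. Its truncation at $\lceil\theta_2\rceil$ is a finite chain with one recurrent class. Thus the time average of $\mathbb E[\hat A(t)]$ tends to $\mathcal F$, and $S_2$ is scheduled with almost sure frequency $\mathcal E<\delta$.

It follows that $B(t)\to\infty$ almost surely. After a finite time, every reset of the counter is a real delivery. Therefore $\mathbb P[A(t)>\hat A(t)]\to0$.

Node $S_2$ is scheduled at least once in any $\lceil\theta_1\rceil$ consecutive slots. The event that a given slot is the first scheduled one in such a window is independent of the energy arrival in the preceding slot. Hence, given the past, any $\lceil\theta_1\rceil+1$ consecutive slots contain a delivery with probability at least $\delta d$. The variables $A(t)$ are thus uniformly integrable, so $\mathbb E[(A(t)-\hat A(t))^+]\to0$. This gives $\overline A\le\mathcal F$.

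It remains to prove stability. Let $\sigma(t)=D_1(t)$ when $Q(t)>0$. When $Q(t)=0$, let $\sigma(t)$ be an independent Bernoulli variable with mean $a-\ell_k$, where $k$ is the scheduled mode. Then

$$
Q(t+1)=(Q(t)-\sigma(t))^++\alpha_1(t),
$$

and $\sigma(t)$ has conditional mean at least $a-\ell_k$.

The truncated counter is a finite chain, and $a-\mathcal L>\lambda$. Hence there are $T$ and $\epsilon'>0$ such that, given any history, the sum of $\sigma-\alpha_1$ over the next $T$ slots has mean at least $\epsilon'T$. Squaring the inequality $Q(t+T)\le(Q(t)-\sum\sigma)^++\sum\alpha_1$ gives

$$
\mathbb E[Q(t+T)^2-Q(t)^2]\le2T^2-2\epsilon'T\,\mathbb E[Q(t)].
$$

Summing over $t$ yields $\overline Q\le T/\epsilon'$. Together with steps 1 and 2, this proves (6).

*4) The closed form.* Given a feasible $y$, move a fraction $d/c$ of each mass $y_{i1}$ to mode 2, and move the rest to mode 0. This preserves (10) and $\mathcal F$, and it does not increase $\mathcal E$.

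Under weak MPR, it does not increase $\mathcal L$ either, because $ad/c\le a-b$. If instead $\delta\le1-\lambda/a$, the new array has $\mathcal L=a\mathcal E\le a-\lambda$. In both cases mode 1 can be removed, and the two constraints reduce to $\mathcal E\le e$.

By step 2, a single threshold $\theta$ is then optimal. Let $f$ be its fractional part. The time $X$ between deliveries is $\lfloor\theta\rfloor-1$, plus a Bernoulli($f$) variable, plus an independent geometric variable with mean $1/c$. With $M=\mathbb E[X]=\theta-1+1/c$,

$$
\mathcal E=\frac1{cM},\qquad
\mathcal F=\frac{\mathbb E[X(X+1)]}{2M}=\frac{M+1}2+\frac{f(1-f)+(1-c)/c^2}{2M}. \tag{11}
$$

The function $\mathcal F$ is continuous in $\theta$. Between integers,

$$
2M^2\,\frac{d\mathcal F}{d\theta}=(M-f)^2+(M-f)-\frac{1-c}{c^2}>0,
$$

because $M-f\ge1/c$. The smallest feasible threshold is therefore optimal. It has $M=1/(ce)$, which gives (7). ∎

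### F. Proof of Theorem 4

*1) Comparison with PRA.* For a feasible $y\in\mathcal Y$, summing the balance equations in (10) shows that the delivery rate is $y_1=\sum_{i,k}p_ky_{ik}$. The time $X$ between deliveries under its plan has mean $1/y_1$. By Jensen's inequality,

$$
\mathcal F(y)=\frac{\mathbb E[X(X+1)]}{2\,\mathbb E[X]}>\frac1{2y_1}. \tag{12}
$$

Since $(a-b)\mathcal E\le\mathcal L$, we have $y_1\le c\,\mathcal E\le c\bar r$. Applying (12) to the minimizer gives $A^*>1/(2c\bar r)$.

From (2), every stable choice of PRA parameters satisfies

$$
rd\le\bar s(r)\le\bar r\bigl(c-(c-d)\lambda/a\bigr).
$$

Theorem 2 and part 2 of Corollary 1 now give

$$
\frac{1-c\bar r}{\bar r\bigl(c-(c-d)\lambda/a\bigr)}\le A_{\rm PRA}\le\frac1{d\bar r}. \tag{13}
$$

The upper bound proves $A_{\rm PRA}<(2c/d)A^*$.

As $\lambda\uparrow a$, we have $\bar r\to0$, and (13) gives $A_{\rm PRA}\sim1/(d\bar r)$ uniformly in $\delta$. Along $\delta=1-\lambda/a$, we have $\bar r=\delta$, while (7) gives $A^*\sim1/(2c\delta)$. The ratio therefore tends to $2c/d$. This proves part 1.

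For part 2, fix $\delta$ and put $G=\max\{c/a,\ d/(a-b)\}$. Since $p_k\le G\ell_k$ for each mode, $y_1\le G(a-\lambda)$. By (12), $A^*>1/(2G(a-\lambda))$.

For the matching bound, take a single-threshold plan that uses only mode 0 and a mode $k$ attaining $G$, with $\mathcal L=a-\lambda$. For $\lambda$ close to $a$, such a plan exists and satisfies $\mathcal E\le\delta$. By (11), with $p_k$ in place of $c$, it has $\mathcal F\sim1/(2G(a-\lambda))$. Since $A^*=F^*$ and $A_{\rm PRA}\sim(a-b)/(d(a-\lambda))$, the ratio tends to $2G(a-b)/d$. This proves part 2.

*2) Comparison with DPP.* Comparing the DPP decision with serving only $S_1$ gives $P_1Q\ge aQ-VP_2A$. Thus

$$
\tfrac12\,\mathbb E[Q(t+1)^2-Q(t)^2]\le\tfrac12-(a-\lambda)\mathbb E[Q(t)]+V\,\mathbb E[D_2(t)A(t)].
$$

Summing and using (1), we obtain $\overline Q\le2V/(a-\lambda)$ for $V\ge1$.

If $B>0$ and $VcA>aQ$, then DPP makes $S_2$ transmit. Hence, for every positive integer $N$,

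$$
\{B>0\}\subseteq\{u_2=1\}\cup\{A\le N\}\cup\{aQ\ge VcN\}.
$$

In the long run, the time-averaged probabilities of the three events on the right are at most $\delta$, $N\delta$ and $2a/(cN(a-\lambda))$. The first two bounds follow from the energy budget, and the third from Markov's inequality. Choose $N=\lceil\delta^{-1/2}\rceil$. Then

$$
\liminf_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb P[B(\tau)=0]\ge1-O(\sqrt\delta),
$$

uniformly in $V\ge1$.

Attach to each energy unit an independent mark, uniform on $[0,1]$ and hidden from the scheduler. Let the transmission that spends this unit succeed when the mark is at most $p_k$, and draw the outcome for $S_1$ from its conditional law. This does not change the law of the system.

If $B(\tau)=0$ and no unit with mark at most $c$ arrives in slots $\tau,\dots,\tau+n-1$, then no update is delivered in those slots. Therefore

$$
\mathbb P[A(\tau+n)>n]\ge\mathbb P[B(\tau)=0]\,(1-c\delta)^n .
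$$

Averaging over $\tau$ and summing over $n\ge0$ gives $A_{\rm DPP}(V)\ge(1-O(\sqrt\delta))/(c\delta)$. For small $\delta$, (7) applies and gives $A^*\sim1/(2c\delta)$. This proves part 3. ∎
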